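\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Boch}{\operatorname{Boch}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Osc}{\mathcal O}

\title{Curvature of the Onsager Operator for Schr\"odinger Bridges\\
on the Hamming Cube: A Threshold of Sharp Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the curvature of the nonlocal Dirichlet form that a Schr\"odinger
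bridge induces on its terminal states. The state space is $\{-1,1\}^d$, the
reference chain flips coordinates independently, and the endpoint laws are
strictly positive. Two parameters enter: a one-site noise level
$\kappa\in(0,1)$, and a Dobrushin-type interaction strength $\beta$ of the
endpoint laws, which does not depend on their external fields.

If $\beta\le c\kappa$, with $c$ an absolute constant, the form at the bridge has
Ollivier curvature at least $\kappa/2$ and satisfies the Bochner inequality
$\Gamma_2(F)\ge\frac\kappa4(\Gamma(F)-\frac12(LF)^2)$, in every dimension. A
gradient estimate holds along the whole potential flow started from a weakly
interacting potential, such as zero. It gives a dimension-free exponential rate
for the largest relative error of the flow and of Sinkhorn's algorithm, and a
locality estimate for the Doob transform.

The order of the threshold is optimal. For every $\kappa\le1/200$ we construct
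endpoint laws with $\beta\le C\kappa$, in growing dimension, for which the
Ollivier curvature tends to $-\infty$ and the Bochner constant tends to $-1$,
its universal lower bound. A bridge can therefore lose all curvature control
while its endpoints have arbitrarily weak interactions.
\end{abstract}

\section{Introduction}

The Schr\"odinger bridge (SB) between two laws is the process with these endpoint
laws that is closest in relative entropy to a reference process. Let $S$ be
finite, let $Q$ generate a continuous-time Markov chain with $K=e^Q>0$, and let
$\mu,\nu$ be strictly positive laws on $S$. A terminal potential
$g\in\mathbb R^S$ determines
\[
p_g(y|x)=\frac{K(x,y)e^{g(y)}}{(Ke^g)(x)},\qquad
\pi_g(x,y)=\mu(x)p_g(y|x),\qquad m_g(y)=\sum_x\pi_g(x,y).
\]
The endpoint coupling of the SB is $\pi_{g^\star}$, where $m_{g^\star}=\nu$.
This equation determines $g^\star$ up to a constant.

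Benabdallah and Dlala \cite{BD} prove that the potential flow
\begin{equation}\label{flow}
\dot g_t=-\log\frac{m_{g_t}}\nu+\E_\nu\Big[\log\frac{m_{g_t}}\nu\Big]\mathbf 1
\end{equation}
converges to $g^\star$. Up to constants, this is the Sinkhorn flow \cite{KHK}, and its
Euler scheme with unit step is Sinkhorn's algorithm. The marginal $m_t=m_{g_t}$
follows the Schr\"odinger Bridge Onsager Flow (SBOF)
$\dot m_t=-\mathsf K_{g_t}\log(m_t/\nu)$. Here $\mathsf K_g=Dm_g$ is the Onsager
operator, with Dirichlet form
\[
\mathcal E_g(F)=\frac12\sum_{y,z}A_g(y,z)\big(F(y)-F(z)\big)^2,\qquad
A_g(y,z)=\sum_x\mu(x)p_g(y|x)p_g(z|x).
\]
The exponential rate in \cite{BD} comes from compactness. That paper asks whether
the forms $\mathcal E_g$ obey curvature or Bochner estimates, how these
depend on $(Q,\mu,\nu)$, and whether a dynamical version gives faster relaxation.
Srinivasan and Slotine \cite{SS} identify the same gradient structure. They give
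a Bakry--\'Emery-type criterion for exponential decay, stated as a hypothesis on the
couplings along the flow.

We answer these questions on the Hamming cube $S=\{-1,1\}^d$ with independent
flips, the basic model for sequence generation. Here the main issue is the dependence
on $d$. The contraction coefficient of $K$ in Hilbert's metric \cite{FL} is
exponentially close to $1$ for identical sites. Entropy methods such as \cite{GN}
give polynomial decay in time. Spectral estimates for matrix scaling
\cite{QGGU,He} involve the gap of the scaled matrix, which is the
quantity that has to be bounded.

Our conditions involve only the data. The noise level $\kappa$, defined in
\eqref{kappa}, equals $1-e^{-2\gamma}$ when each coordinate flips at rate
$\gamma$. The interaction strength $\beta$, defined in \eqref{beta}, bounds the
row sums of the mixed second differences of $\log\mu$ and $\log\nu$. It allows
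many-body and long-range interactions and arbitrary external fields.

\paragraph{Contributions.}
All constants below are independent of $d$.
\begin{enumerate}
\item If $\beta\le\kappa/4$ and the initial potential is weakly interacting, a gradient
estimate holds at all times along \eqref{flow}. The
spectral gap of $\mathcal E_{g_t}$ stays above $\kappa/2$, and
$\max|\log(m_t/\nu)|\le2d\,e^{-\kappa t/2}\max|\log(m_0/\nu)|$
(Theorem~\ref{thm:flow}). For spatially decaying interactions, the Doob rates
depend locally on the data (Corollary~\ref{cor:local}).
\item If $\beta\le c_0\kappa$, with $c_0$ an absolute constant, then $\mathcal E_{g^\star}$ has Ollivier
curvature at least $1-(1-\kappa+9\beta)^2$. It also satisfies a pointwise Bochner
inequality with a negative dimension term and constant $\kappa/4$
(Theorems~\ref{thm:ollivier} and~\ref{thm:bochner}).
\item For every $\kappa\le1/200$, both conclusions fail as badly as possible in
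the class $\beta\le6400\kappa$. Over all $d$, the infimum of the Ollivier curvature is
$-\infty$ and that of the Bochner constant is $-1$ (Theorem~\ref{thm:loss}).
\end{enumerate}

The closest positive results are Euclidean. Convexity bounds are propagated
through the Schr\"odinger system in the entropic versions of Caffarelli's
contraction theorem \cite{FGP,CP} and in the convergence analyses
\cite{CDG,CCGT}. We follow the strategy of finding an invariant class of
potentials. However, two-sided Hessian bounds on the marginals give dimension-free Lipschitz
bounds at every noise level in $\mathbb R^d$ \cite{CP}.
Theorem~\ref{thm:loss} shows that weak dependence gives no such
statement on the cube.

The other source of ideas is statistical mechanics. Preservation and loss of the
Gibbs property under spin flips are studied in \cite{EFHR,KO}, and in mean field
in \cite{KLN}, where singularities arise by conditioning on rare configurations.
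Those works apply a kernel to a given measure. Here the potential is an unknown
fixed point, and it amplifies the interactions of the data by a factor of order
$1/\kappa$. We also use Dobrushin's comparison theorem \cite{Georgii} and the
oscillation seminorm of \cite{Liggett}.

Section~\ref{sec:setting} defines the parameters and the curvatures.
Section~\ref{sec:flow} treats the flow, Section~\ref{sec:bridge} the bridge, and
Section~\ref{sec:loss} the loss of curvature. The two longest proofs are in the appendices.

\section{Bridges on the Hamming Cube and the Onsager Chain}\label{sec:setting}

\subsection{Noise level and interaction strength}

Let $S=\{-1,1\}^d$ and $K=K_1\otimes\dots\otimes K_d$, where $K_i=e^{Q_i}$ and
$Q_i$ is a two-state generator with positive rates. The cross ratio of a positive
$2\times2$ matrix is $R(M)=M_{++}M_{--}/(M_{+-}M_{-+})$. It is unchanged by
transposition and by scaling rows or columns. Since $\det K_i>0$, we have $R(K_i)>1$.
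Set
\begin{equation}\label{kappa}
\kappa=\min_i\frac2{1+\sqrt{R(K_i)}}\in(0,1).
\end{equation}

Let $x^{i,\pm}$ be $x$ with its $i$th coordinate set to $\pm1$. For
$U:S\to\mathbb R$ put
\[
\partial_iU(x)=U(x^{i,+})-U(x^{i,-}),\qquad
\delta_i(U)=\max|\partial_iU|,\qquad
\delta_{ik}(U)=\max|\partial_i\partial_kU|.
\]
Note that $\delta_{ii}=0$. The Lipschitz constant for the Hamming distance is
$\Lip U=\max_i\delta_i(U)$. Given a pseudometric $\rho$ on the set of sites, define
\[
\|U\|_\rho=\max_i\sum_ke^{\rho(i,k)}\delta_{ik}(U),\qquad
\Osc_j(U)=\sum_ke^{-\rho(j,k)}\delta_k(U).
\]
For $\rho=0$ we write $\|U\|$ and $\Osc(U)$. Nonzero $\rho$ is needed only for
locality. The interaction strength is
\begin{equation}\label{beta}
\beta_\rho=\max\{\|\log\mu\|_\rho,\|\log\nu\|_\rho\},\qquad\beta=\beta_0 .
\end{equation}
For an Ising Hamiltonian $U=\sum_{i<k}J_{ik}x_ix_k+\sum_ih_ix_i$ we have
$\|U\|=4\max_i\sum_k|J_{ik}|$. In general $\|\log\nu\|<4$ implies Dobrushin's
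uniqueness condition for $\nu$.

\subsection{Two notions of curvature}

The form $\mathcal E_g$ belongs to the \emph{Onsager chain}
\[
P_g(y,z)=\frac{A_g(y,z)}{m_g(y)},\qquad
L_g=P_g-I=-\operatorname{Diag}(m_g)^{-1}\mathsf K_g,
\]
which is reversible for $m_g$. It factors through the two conditional expectations of
$\pi_g$. Indeed, set
\begin{equation}\label{cycle}
f=\log Ke^g,\qquad \hat g=\log\mu-f,\qquad \hat f=\log K^\top e^{\hat g},\qquad
Tg=\log\nu-\hat f .
\end{equation}
Then $Tg=g+\log(\nu/m_g)$ is the Sinkhorn map, and
\begin{equation}\label{factor}
DT(g)=P_g=\mathsf B_g\mathsf F_g,\qquad
\mathsf F_gF=e^{-f}K(e^gF),\qquad \mathsf B_gF=e^{-\hat f}K^\top(e^{\hat g}F).
\end{equation}

By Kantorovich duality, the Ollivier curvature \cite{Ollivier} of $P_g$ for the
Hamming distance is
\[
\Ric(g)=1-\sup\{\Lip(P_gF):\Lip F\le1\}.
\]
The second notion needs no distance. Let $\Gamma$ and $\Gamma_2$ be the
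Bakry--\'Emery forms \cite{BE} of $L=L_g$:
\[
2\Gamma(F,H)=L(FH)-FLH-HLF,\qquad \Gamma_2(F)=\tf{}L\Gamma(F)-\Gamma(F,LF),
\]
where $\tf{}$ stands for $\frac12$. Then $\mathcal E_g(F)=\E_{m_g}\Gamma(F)$. Run the chain from $Y_0=y$ and put
$Z_n=F(Y_n)-F(Y_{n-1})$. At the point $y$,
\[
\Gamma(F)=\tfrac12\E Z_1^2,\qquad L\Gamma(F)=\tfrac12\E[Z_2^2-Z_1^2],\qquad
\Gamma(F,LF)=\tfrac12\E[Z_1Z_2]-\tfrac12(\E Z_1)^2 .
\]
This gives the standard identity (see \cite{LY})
\begin{equation}\label{gamma2}
\Gamma_2(F)=\tfrac14\E\big[(F(Y_0)-2F(Y_1)+F(Y_2))^2\big]-\Gamma^\circ(F),
\end{equation}
where $\Gamma^\circ(F)=\Gamma(F)-\frac12(LF)^2=\frac12\Var F(Y_1)$. We define the Bochner constant
\[
\Boch(g)=\sup\{b:\Gamma_2(F)\ge b\,\Gamma^\circ(F)\text{ pointwise, for all }F\}.
\]
By \eqref{gamma2}, this constant is at least $-1$ for every Markov kernel. A bound
$\Boch(g)\ge b>0$ is the condition $CD(b,-2/b)$, with a negative dimension
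parameter as in \cite{Ohta}. It implies $CD(0,\infty)$, because $\Gamma^\circ\ge0$.

\begin{remark}
Two other natural conditions fail even for product data.

First, $CD(b,\infty)$ cannot hold with $b>0$ independent of $d$. Take uniform
$\mu,\nu$ and identical symmetric flips, so that $P_{g^\star}=K^2$. From
$y=(1,\dots,1)$, the magnetizations of $Y_0,Y_1,Y_2$ converge to three distinct numbers as
$d\to\infty$. Let $F$ be a continuous function of the magnetization with values
$0,1,2$ there. Then $\Gamma_2(F)(y)\to0$ and $\Gamma(F)(y)\to\frac12$.

Second, the entropy is never geodesically semiconvex for the metric $\mathcal E_g$,
so the analogue of the curvature of \cite{EM} is $-\infty$. This is a Hessian
metric. Along a geodesic with $\dot g=F$ we have $\ddot m=\frac12D^2m_g[F,F]$.
Take $F=\mathbf 1_{\{y\}}$, and write $\ell=\log(m_g/\nu)$ and $p_x=p_g(y|x)$. The
second derivative of $\KL(m\|\nu)$ is
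\[
\E_{m_g}[(L_gF)^2]+\frac12\sum_x\mu(x)p_x(1-p_x)(1-2p_x)
\big(\ell(y)-\E_{p_g(\cdot|x)}[\ell\mid Y\ne y]\big).
\]
The first term is at most $\mathcal E_g(F)=\sum_x\mu(x)p_x(1-p_x)$. For
$g=-s\mathbf 1_{\{y\}}$ and $s\to\infty$, the second term divided by
$\mathcal E_g(F)$ tends to $-\infty$.
\end{remark}

\section{Potential Dynamics and Dimension-Free Relaxation}\label{sec:flow}

\subsection{Updating one site}

We apply the reference kernel to one site at a time. An update at $l$ creates
interactions between sites coupled to $l$, and weakens their coupling to $l$.
The next lemma controls both effects by the same number $\kappa_l$, whatever the
external fields.

Fix $l$ and $M\in\{K_l,K_l^\top\}$. Multiply the $+$ column of $M$ by $e^z$ and
normalize the rows. Call the result $M^z$, and let $\theta_M(z)$ be the sum of its two
off-diagonal entries. Put
\[
\phi_M(z)=\log\frac{M_{++}e^z+M_{+-}}{M_{-+}e^z+M_{--}},\qquad
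\text{so that}\qquad\phi_M'=1-\theta_M .
\]
The update of a potential $U$, and its derivative in the direction $F$, are
\[
U'(x)=\log\sum_{s=\pm}M(x_l,s)e^{U(x^{l,s})},\qquad
F'(x)=\sum_{s=\pm}M^{\partial_lU(x)}(x_l,s)F(x^{l,s}).
\]

\begin{lemma}\label{lem:site}
We have $\kappa\le\theta_M<1$. Suppose that $\|U\|\le1/4$. Let $I$ be the convex hull
of the values of $\partial_lU$, and let $\kappa_l=\min_I\theta_M$. Then
$\theta_M\le2\kappa_l$ within distance $1/4$ of $I$. For $i,k\ne l$,
\begin{align}
\delta_l(F')&\le(1-\kappa_l)\delta_l(F),&
\delta_k(F')&\le\delta_k(F)+2\kappa_l\delta_{kl}(U)\delta_l(F),\label{siteF}\\
\delta_{kl}(U')&\le(1-\kappa_l)\delta_{kl}(U),&
\delta_{ik}(U')&\le\delta_{ik}(U)+2\kappa_l\delta_{il}(U)\delta_{kl}(U),\label{siteU}\\
\partial_lU'&=\phi_M(\partial_lU),&
|\partial_kU'-\partial_kU|&\le2\kappa_l\delta_{kl}(U).\label{sitegrad}
\end{align}
\end{lemma}

\begin{proof}
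The odds $o_+,o_-$ of the two flips under $M^z$ satisfy $o_+o_-=1/R$, where
$R=R(M)$. Hence
\[
0<1-\theta_M=\frac{1-1/R}{(1+o_+)(1+o_-)}\le\frac{1-1/R}{(1+R^{-1/2})^2}
=\frac{\sqrt R-1}{\sqrt R+1}\le1-\kappa .
\]
Both flip probabilities are logistic functions of $\pm z$, so
$|(\log\theta_M)'|\le1$. The length of $I$ is at most $\|U\|\le1/4$. Since
$e^{1/2}<2$, the upper bound on $\theta_M$ follows.

Extend $U$ and $F$ multi-affinely in the variables $t_k=(1+x_k)/2\in[0,1]$,
$k\ne l$. Define $U'$ and $F'$ there by the same formulas, and write
$D_k=\partial/\partial t_k$. The extension of $\partial_lU$ takes values in $I$.
Let $\langle\cdot\rangle$ be the average over $s$ that defines $F'$, and let $q$ be the
probability of $s=+$. Then
\begin{align*}
\partial_lF'&=(1-\theta_M)\partial_lF,&
D_kF'&=\langle\partial_kF\rangle+q(1-q)\,\partial_k\partial_lU\,\partial_lF,\\
\partial_lD_kU'&=(1-\theta_M)\partial_l\partial_kU,&
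D_iD_kU'&=\langle\partial_i\partial_kU\rangle
+q(1-q)\,\partial_i\partial_lU\,\partial_k\partial_lU ,
\end{align*}
and $D_kU'=\langle\partial_kU\rangle$. Both $q(1-q)$ and the probability that
$s\ne x_l$ are at most $\theta_M\le2\kappa_l$. Integration in $t_i$ and $t_k$ gives the
inequalities. The identity in \eqref{sitegrad} is the definition of $\phi_M$.
\end{proof}

\begin{proposition}\label{prop:sweep}
Let $\|U\|_\rho\le1/4$. For all $F$ and $j$,
\[
\|\log Ke^U\|_\rho\le(1-\kappa)\|U\|_\rho,\qquad
\Osc_j\Big(\frac{K(e^UF)}{Ke^U}\Big)\le\Big(1-\frac\kappa2\Big)\Osc_j(F).
\]
The same holds for $K^\top$.
\end{proposition}

\begin{proof}
The two functions on the left are obtained by updating the sites $1,\dots,d$ in turn.
Let $a_i(U)=\sum_ke^{\rho(i,k)}\delta_{ik}(U)$. By \eqref{siteU}, the update at $l$
gives $a_l(U')\le(1-\kappa)a_l(U)$. For $i\ne l$, the triangle inequality for
$\rho$ gives
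\begin{equation}\label{row}
a_i(U')\le a_i(U)-\kappa_le^{\rho(i,l)}\delta_{il}(U)\big(1-2a_l(U)\big)
\le a_i(U)-\tfrac12\kappa_l\delta_{il}(U).
\end{equation}
No row sum increases, so Lemma~\ref{lem:site} applies at each step. Each row sum
is contracted once by $1-\kappa$. This proves the first bound.

For the second, start from the vector $b=(\delta_k(F))_k$ and update it by
\eqref{siteF} with equalities. At each stage it dominates the oscillations of the current
function. Put $w_k=e^{-\rho(j,k)}$, so that $w_k\le w_le^{\rho(k,l)}$. The update at $l$
lowers $\sum_kw_kb_k$ by at least
\[
\kappa_lw_lb_l\big(1-2a_l(U)\big)\ge\tfrac\kappa2w_lb_l .
\]
The entry $b_l$ does not decrease before its own update. Summing over $l$ gives the claim.
\end{proof}

\subsection{A gradient estimate along the flow}

\begin{theorem}\label{thm:flow}
Assume that $\beta_\rho\le\kappa/4$. Then $\|g^\star\|_\rho\le\beta_\rho/\kappa$. The set
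$\mathcal B=\{g:\|g\|_\rho\le1/4\}$ is invariant under \eqref{flow} and
under $T$. For $g\in\mathcal B$ and all $F$ and $j$,
\begin{equation}\label{gradest}
\Osc_j(P_gF)\le\Big(1-\frac\kappa2\Big)\Osc_j(F),\qquad
\mathcal E_g(F)\ge\frac\kappa2\Var_{m_g}(F).
\end{equation}
If $g_0\in\mathcal B$, for instance if $g_0=0$, then
\begin{equation}\label{relax}
\max_S\Big|\log\frac{m_t}\nu\Big|\le e^{-\kappa t/2}\,\Osc\Big(\log\frac{m_0}\nu\Big)
\le2d\,e^{-\kappa t/2}\max_S\Big|\log\frac{m_0}\nu\Big| .
\end{equation}
The same bound holds for the Sinkhorn iterates $g_t=T^tg_0$, $t\in\mathbb N$.
\end{theorem}

\begin{proof}
Let $\beta_\rho/\kappa\le a\le1/4$ and $\|g\|_\rho\le a$. Proposition~\ref{prop:sweep}
gives $\|\hat g\|_\rho\le\beta_\rho+(1-\kappa)a\le a$. In the same way
$\|Tg\|_\rho\le a$. Modulo constants, the flow is $\dot g=Tg-g$, so its Euler steps of
length at most one are convex combinations of $g$ and $Tg$. The ball of radius $a$ is
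closed and convex, and is therefore invariant under the flow. Taking $a=\beta_\rho/\kappa$, $g_0=0$ and $t\to\infty$
gives the bound on $g^\star$.

For $g\in\mathcal B$, Proposition~\ref{prop:sweep} applies to both factors in \eqref{factor}.
This proves the first bound in \eqref{gradest}. Applying it to the nonconstant
eigenfunctions of $P_g$ proves the second.

Now take $\rho=0$ and $h_t=\log(\nu/m_t)$. The SBOF reads $\dot h_t=(P_{g_t}-I)h_t$, so
\[
e^th_t=h_0+\int_0^te^sP_{g_s}h_s\,ds .
\]
Gr\"onwall's inequality gives $\Osc(h_t)\le e^{-\kappa t/2}\Osc(h_0)$.
For the iterates, $h_t=g_{t+1}-g_t$ and $h_{t+1}=Tg_{t+1}-Tg_t$. Integrating $DT=P$
along a segment in $\mathcal B$ gives $\Osc(h_{t+1})\le(1-\kappa/2)\Osc(h_t)$.
In both cases $\min h_t\le0\le\max h_t$, because $m_t$ and $\nu$ have equal mass.
Hence $\max|h_t|\le\Osc(h_t)$.
\end{proof}

The order of the rate is optimal. For uniform endpoints and identical symmetric flips, the
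spectral gap at $g^\star$ is $1-(1-\kappa)^2\le2\kappa$.

\begin{remark}[Larger alphabets]\label{rem:alphabet}
Suppose that the $K_i$ are positive kernels on arbitrary finite alphabets. Let $R(K_i)$ be the
largest cross ratio, and let $\delta_i,\delta_{ik}$ be the largest first and mixed second
differences. Two rows of a tilted kernel are within total variation distance
$1-\kappa$, as one sees by merging the columns into two groups. A covariance is at most a quarter
of the product of the oscillations. The proof of \eqref{siteF} and \eqref{siteU} thus
applies with $\kappa_l=\kappa$ and with $1/4$ in place of $2\kappa_l$.
Proposition~\ref{prop:sweep} then holds for $\|U\|_\rho\le2\kappa$. Consequently
Theorem~\ref{thm:flow} holds for $\beta_\rho\le2\kappa^2$, with $\mathcal B$ the ball of radius $2\kappa$.
We do not claim that this order is sharp.
\end{remark}

\subsection{Locality of the Doob transform}

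At time $s\in[0,1]$, the dynamic bridge flips coordinate $j$ at rate
\[
q_s(x,j)=Q_j(x_j,-x_j)\,\frac{\varphi_s(x^j)}{\varphi_s(x)},\qquad
\varphi_s=e^{(1-s)Q}e^{g^\star},
\]
where $x^j$ is $x$ with that coordinate flipped \cite{BD}.

\begin{corollary}\label{cor:local}
Let $(\mu,\nu)$ and $(\tilde\mu,\tilde\nu)$ both satisfy $\beta_\rho\le\kappa/4$.
Then, for all $s,x,j$,
\[
\Big|\log\frac{q_s(x,j)}{\tilde q_s(x,j)}\Big|\le\Osc_j(g^\star-\tilde g^\star)
\le\frac2\kappa\sum_ke^{-\rho(j,k)}
\Big[\delta_k\Big(\log\frac\mu{\tilde\mu}\Big)+\delta_k\Big(\log\frac\nu{\tilde\nu}\Big)\Big].
\]
\end{corollary}

\begin{proof}
Interpolate $\log\mu$, $\log\nu$ and $g$ linearly in \eqref{cycle}. All the seminorm
bounds persist, and normalization plays no role. Proposition~\ref{prop:sweep} yields
\[
\Osc_j(g^\star-\tilde g^\star)\le\Osc_j(\log(\nu/\tilde\nu))+\Osc_j(\log(\mu/\tilde\mu))
+(1-\kappa/2)\Osc_j(g^\star-\tilde g^\star).
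\]
This is the second inequality. For $s<1$, the same proposition applied to the product kernel
$e^{(1-s)Q}$ gives $\Osc_j(\log(\varphi_s/\tilde\varphi_s))\le\Osc_j(g^\star-\tilde g^\star)$.
The case $s=1$ is immediate.
\end{proof}

Consider nearest-neighbour Ising endpoints on a box in $\mathbb Z^n$, with $\rho$
the graph distance and $\beta_\rho\le\kappa/4$. Deleting the couplings across the boundary of
a ball of radius $r\ge1$ about $j$ makes the problem factorize. The bridge on that ball alone
therefore gives $\log q_s(x,j)$ up to an error $O_n(r^{n-1}e^{-r})$, whatever the size of the box.

\section{Curvature and the Bochner Inequality at the Bridge}\label{sec:bridge}

In this section $\rho=0$, $\beta\le\kappa/72$ and $g=g^\star$. Theorem~\ref{thm:flow}
allows the potential to have interactions of order $\beta/\kappa$, whereas the curvature
we seek is of order $\kappa$. Treating these interactions as a perturbation would require
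$\beta\ll\kappa^2$. We instead use the equation $Tg=g$, which bounds the interactions,
weighted by flip probabilities, by $O(\beta)$.

\subsection{A balance estimate}

Follow the closed cycle $g\to f\to\hat g\to\hat f\to g$ of \eqref{cycle}, with
the first and third arrows split into one-site updates. Every function on the cycle has
seminorm at most $1/4$. Each site $l$ is updated twice. Let $\bar\kappa_l\ge\kappa$ be the
larger of its two constants $\kappa_l$. Let $\mathsf D_{ik}$ be the largest value of
$\delta_{ik}$ on the cycle.

\begin{lemma}\label{lem:balance}
For every site $i$,
\begin{equation}\label{balance}
\sum_{\text{\rm updates at }l\ne i}\kappa_l\delta_{il}(U)\le4\beta,\qquad
\sum_k\mathsf D_{ik}\bar\kappa_k\le4\beta,\qquad
\sum_k\mathsf D_{ik}\le\frac{4\beta}\kappa ,
\end{equation}
where $U$ denotes the input of each update. Moreover, at every point of $S$,
\begin{equation}\label{frozen}
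|\partial_if-\phi_{K_i}(\partial_ig)|\le8\beta,\qquad
\theta_{K_i}(\partial_ig)\le2\bar\kappa_i .
\end{equation}
The same holds with $(\hat f,\hat g,K_i^\top)$ in place of $(f,g,K_i)$.
\end{lemma}

\begin{proof}
The row sum $a_i$ returns to its initial value after one cycle. It increases only when
$\log\mu$ or $\log\nu$ is added, by at most $2\beta$ in total. Thus \eqref{row} gives the
first bound.

Each step bounds the new $\delta_{ik}$ by a factor at most one times the old value, plus a
nonnegative term. Let $E_{ik}$ be the sum of these terms, including
$\delta_{ik}(\log\mu)$ and $\delta_{ik}(\log\nu)$. By \eqref{siteU} and the first bound,
\[
\sum_kE_{ik}\le2\beta+2\cdot4\beta\cdot\tfrac14=4\beta .
\]
Go once around the cycle from a function at which $\mathsf D_{ik}$ is attained. One of the
factors is $1-\bar\kappa_k$, so $\mathsf D_{ik}\le(1-\bar\kappa_k)\mathsf D_{ik}+E_{ik}$.
This proves the second bound, and the third follows from $\bar\kappa_k\ge\kappa$.

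By \eqref{sitegrad}, the updates at sites other than $i$ change $\partial_iU(x)$ by at most
$8\beta\le1/4$ in total. The update at $i$ applies the $1$-Lipschitz map $\phi_M$.
Together with the bound on $\theta_M$ in Lemma~\ref{lem:site}, this proves \eqref{frozen}.
\end{proof}

\subsection{Curvature bounds}

\begin{theorem}\label{thm:ollivier}
If $\beta\le\kappa/72$, both conditional expectations of the bridge are contractions:
\[
\Lip(\mathsf F_{g^\star}F),\ \Lip(\mathsf B_{g^\star}F)\le(1-\kappa+9\beta)\Lip F .
\]
In particular, $\Ric(g^\star)\ge1-(1-\kappa+9\beta)^2\ge\kappa/2$.
\end{theorem}

\begin{proof}
Let $\Lip F\le1$, and apply the $d$ updates that make up $\mathsf F_{g^\star}$ or
$\mathsf B_{g^\star}$. Let $\ell$ be the largest Lipschitz constant met along the way.
By \eqref{siteF} and \eqref{balance}, the total increase of each $\delta_k$ is at most
$8\beta\ell$. Hence $\ell\le1+8\beta\ell$, so $\ell\le9/8$. Each $\delta_k$ is also
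contracted once by $1-\kappa$. Its final value is therefore at most $1-\kappa+9\beta$.
\end{proof}

\begin{theorem}\label{thm:bochner}
There is an absolute constant $c_0\in(0,1/72]$ with the following property. If $\beta\le c_0\kappa$,
the Onsager generator $L=L_{g^\star}$ satisfies
\[
\Gamma_2(F)\ge\frac\kappa4\Big(\Gamma(F)-\frac12(LF)^2\Big)\ge0
\]
at every point of $S$, for all $F$.
\end{theorem}

The proof is in Appendix~\ref{app:bochner}. By \eqref{gamma2}, it suffices to
bound the squared maximal correlation of $Y_1$ and $Y_2$, given $Y_0$, by $\frac12-\frac\kappa8$.
The value $\frac12$ is that of a random walk with independent, identically distributed
increments \cite{DKS}. We therefore need to tensorize a maximal correlation over dependent
sites, a problem studied in general in \cite{Peyre}, and the error must be only $O(\beta)$.
Lemma~\ref{lem:balance} provides this precision.

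\section{Loss of Curvature Above the Threshold}\label{sec:loss}

\begin{theorem}\label{thm:loss}
Let $0<\kappa\le1/200$ and $M\ge1$. Let each coordinate flip at rate
$-\frac12\log(1-\kappa)$, so that the noise level is $\kappa$. For all sufficiently large even $d$,
there are a strictly positive product law $\mu$ and a strictly positive law $\nu$ with
$\|\log\nu\|\le6400\kappa$ such that
\[
\Ric(g^\star)\le-M,\qquad\Boch(g^\star)\le-1+\frac1M,\qquad\|g^\star\|\ge M .
\]
\end{theorem}

The proof is in Appendix~\ref{app:loss}. We start from a product bridge whose endpoints have
slightly different magnetizations. At an atypical magnetization, its backward
kernel has a larger variance than its forward kernel, by an amount of order $\kappa$. In that
region we add to the target a weak penalty on the staggered magnetization. The Onsager chain
needs about $1/\kappa$ steps to leave the region, and the penalty accumulates in the potential
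over these steps. The accumulation obeys a Riccati recursion, as for Gaussian
Sinkhorn iterates \cite{ADM}. The variance imbalance makes this recursion blow up when
the penalty is a sufficiently large multiple of $\kappa$.

\section{Conclusion and Perspectives}

For independent flips on the cube, curvature bounds for the Onsager form are governed by the
ratio $\beta/\kappa$. Below an absolute constant, the bridge has positive Ollivier
curvature, satisfies a Bochner inequality, and is reached at a dimension-free rate.
Above a larger constant and at small noise, neither curvature admits a nontrivial bound
independent of the dimension.

We have determined the order of the threshold and not its constant. The
singularity in Theorem~\ref{thm:loss} occurs at rare configurations of a mean-field target, and
we do not show that the spectral gap closes there. It remains open whether a dimension-free gap
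survives for small fixed $\beta$ at every noise level, and whether finite-range
interactions can destroy curvature. For larger alphabets we have only the sufficient condition of
Remark~\ref{rem:alphabet}.

\begin{thebibliography}{99}\small
\bibitem{ADM} O.~D. Akyildiz, P.~Del Moral, and J.~Miguez, \emph{Gaussian entropic optimal transport: Schr\"odinger bridges and the Sinkhorn algorithm}, arXiv:2412.18432.
\bibitem{BE} D.~Bakry and M.~\'Emery, \emph{Diffusions hypercontractives}, S\'eminaire de Probabilit\'es XIX, Springer, 1985.
\bibitem{BD} A.~Benabdallah and M.~Dlala, \emph{Nonlocal Onsager operators and entropy dissipation for finite-state Schr\"odinger bridges}, arXiv:2606.11513.
\bibitem{CP} S.~Chewi and A.-A. Pooladian, \emph{An entropic generalization of Caffarelli's contraction theorem via covariance inequalities}, C. R. Math., 361 (2023).
\bibitem{CCGT} A.~Chiarini, G.~Conforti, G.~Greco, and L.~Tamanini, \emph{A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm}, arXiv:2412.09235.
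\bibitem{CDG} G.~Conforti, A.~Durmus, and G.~Greco, \emph{Quantitative contraction rates for Sinkhorn's algorithm: beyond bounded costs and compact marginals}, arXiv:2304.04451.
\bibitem{DKS} A.~Dembo, A.~Kagan, and L.~A. Shepp, \emph{Remarks on the maximum correlation coefficient}, Bernoulli, 7 (2001).
\bibitem{EFHR} A.~C.~D. van Enter, R.~Fern\'andez, F.~den Hollander, and F.~Redig, \emph{Possible loss and recovery of Gibbsianness during the stochastic evolution of Gibbs measures}, Comm. Math. Phys., 226 (2002).
\bibitem{EM} M.~Erbar and J.~Maas, \emph{Ricci curvature of finite Markov chains via convexity of the entropy}, Arch. Ration. Mech. Anal., 206 (2012).
\bibitem{FGP} M.~Fathi, N.~Gozlan, and M.~Prod'homme, \emph{A proof of the Caffarelli contraction theorem via entropic regularization}, Calc. Var. Partial Differential Equations, 59 (2020).
\bibitem{FL} J.~Franklin and J.~Lorenz, \emph{On the scaling of multidimensional matrices}, Linear Algebra Appl., 114/115 (1989).
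\bibitem{Georgii} H.-O. Georgii, \emph{Gibbs Measures and Phase Transitions}, 2nd ed., De Gruyter, 2011.
\bibitem{GN} P.~Ghosal and M.~Nutz, \emph{On the convergence rate of Sinkhorn's algorithm}, arXiv:2212.06000.
\bibitem{He} K.~He, \emph{Global Sinkhorn convergence and spectral stability of matrix scaling}, arXiv:2611.08963.
\bibitem{KHK} M.~R. Karimi, Y.-P. Hsieh, and A.~Krause, \emph{Sinkhorn flow: a continuous-time framework for understanding and generalizing the Sinkhorn algorithm}, arXiv:2311.16706.
\bibitem{KLN} C.~K\"ulske and A.~Le Ny, \emph{Spin-flip dynamics of the Curie--Weiss model: loss of Gibbsianness with possibly broken symmetry}, Comm. Math. Phys., 271 (2007).
\bibitem{KO} C.~K\"ulske and A.~A. Opoku, \emph{The posterior metric and the goodness of Gibbsianness for transforms of Gibbs measures}, Electron. J. Probab., 13 (2008).
\bibitem{Liggett} T.~M. Liggett, \emph{Interacting Particle Systems}, Springer, 1985.
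\bibitem{LY} Y.~Lin and S.-T. Yau, \emph{Ricci curvature and eigenvalue estimate on locally finite graphs}, Math. Res. Lett., 17 (2010).
\bibitem{Ohta} S.~Ohta, \emph{$(K,N)$-convexity and the curvature-dimension condition for negative $N$}, J. Geom. Anal., 26 (2016).
\bibitem{Ollivier} Y.~Ollivier, \emph{Ricci curvature of Markov chains on metric spaces}, J. Funct. Anal., 256 (2009).
\bibitem{Peyre} R.~Peyre, \emph{Tensorizing maximal correlations}, arXiv:1004.1602.
\bibitem{QGGU} Z.~Qu, A.~Galichon, W.~Gao, and J.~Ugander, \emph{On Sinkhorn's algorithm and choice modeling}, arXiv:2310.00260.
\bibitem{SS} A.~Srinivasan and J.-J. Slotine, \emph{Thermodynamic structure of the Sinkhorn flow}, arXiv:2510.12639.
\end{thebibliography}

\appendix

\section{The Bochner Inequality}\label{app:bochner}

We prove Theorem~\ref{thm:bochner}. Constants $C,C_1,C_2$, and those implied by $O(\cdot)$, are absolute.
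We assume $\beta\le c_0\kappa$ and decrease $c_0$ finitely many times.

Fix $y\in S$ and $g=g^\star$. Starting from $W_0=y$, generate $W_1,\dots,W_4$ with the
kernels $\mathsf B_g,\mathsf F_g,\mathsf B_g,\mathsf F_g$. Then $(W_0,W_2,W_4)$ consists of two steps of
the Onsager chain. Let $\omega_i=(W_{1,i},\dots,W_{4,i})$ be the path of site $i$, and put
\[
N_i=\mathbf 1\{\omega_i\ne(y_i,y_i,y_i,y_i)\},\qquad n_i(z)=\mathbf 1\{z_i\ne y_i\}.
\]
By \eqref{factor}, the law of $\omega$ is proportional to
\begin{equation}\label{pathlaw}
K(W_1,y)K(W_1,W_2)K(W_3,W_2)K(W_3,W_4)\,
e^{(\hat g-f)(W_1)+(g-\hat f)(W_2)+(\hat g-f)(W_3)+g(W_4)} .
\end{equation}

\subsection{Comparison with a two-state chain}

Let $\Pp_i^0$ be the law of the two-state chain that starts at $y_i$ and alternates the
matrices $(K_i^\top)^{\partial_i\hat g(y)}$ and $K_i^{\partial_ig(y)}$. It has the form
\eqref{pathlaw} on one site, with
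$\partial_ig,\partial_i\hat g,\partial_if,\partial_i\hat f$ replaced by
\[
\partial_ig(y),\quad\partial_i\hat g(y),\quad\phi_{K_i}(\partial_ig(y)),\quad
\phi_{K_i^\top}(\partial_i\hat g(y)).
\]
For $U\in\{g,\hat g,f,\hat f\}$ we have
$|\partial_iU(W_j)-\partial_iU(y)|\le\sum_k\mathsf D_{ik}N_k$. With \eqref{frozen} and
\eqref{balance}, this gives
\begin{equation}\label{density}
\operatorname{osc}_{\omega_i}\log\frac{\Pp(\omega_i\mid\omega_{-i})}{\Pp_i^0(\omega_i)}
\le C\Big(\beta+\sum_k\mathsf D_{ik}N_k\Big)\le Cc_0 .
\end{equation}
This bound persists when both laws are conditioned on one entry of $\omega_i$.

Under $\Pp_i^0$, the even times form a homogeneous two-state chain. Its second eigenvalue
$\lambda_i$ is the product of the two factors $1-\theta_M$. Hence
$0<\lambda_i\le1-\kappa$ and $1-\lambda_i\le4\bar\kappa_i$. If $p$ is its probability
of leaving $y_i$, then $\lambda_i\le1-p$. The indicators $n_i(W_2)$ and $n_i(W_4)$ have means
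$p$ and $p(1+\lambda_i)$, and covariance $\lambda_ip(1-p)$. The regression slope of $W_{4,i}$ on
$W_{2,i}$ is $\lambda_i$. That of $W_{2,i}$ on $W_{4,i}$ is
\[
\lambda_i'=\frac{\lambda_i(1-p)}{(1+\lambda_i)(1-p-p\lambda_i)}\le\frac1{1+\lambda_i}.
\]
Consequently
\begin{equation}\label{onesite}
\lambda_i\lambda_i'\le\frac{1-\kappa}{2-\kappa}\le\frac12-\frac\kappa4 .
\end{equation}
For $j\in\{2,4\}$ we also have
\begin{gather*}
\Pp_i^0(N_i=1\mid W_{j,i}=y_i)\le\Pp_i^0(N_i=1)\le8\bar\kappa_i,\\
\Pp_i^0(W_{2,i}\ne y_i\mid W_{4,i}\ne y_i)\le\frac1{1+\lambda_i}\le\frac12+2\bar\kappa_i .
\end{gather*}
For small $c_0$, \eqref{density} transfers these bounds to the true law:
\begin{align}
\E[N_k\mid\omega_{-k},W_{j,k}]&\le n_k(W_j)+C\bar\kappa_k\qquad(j=2,4),\label{active}\\
\E[n_k(W_2)\mid\omega_{-k},W_{4,k}]&\le\tfrac23n_k(W_4)+C\bar\kappa_k .\label{decay}
\end{align}

\subsection{Dependence between sites}

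We use Dobrushin's comparison theorem \cite[Theorem 8.20]{Georgii} in the following form.
Let $\Pp,\Pp'$ be strictly positive laws on a finite product space. Suppose that changing coordinate
$l$ moves the conditional law of coordinate $k$ under $\Pp$ by at most $\mathsf C_{kl}$ in total
variation, and that $\max_k\sum_l\mathsf C_{kl}<1$. Suppose also that the conditional laws of
coordinate $k$ under $\Pp$ and $\Pp'$, given the same other coordinates, are within $b_k$. Then
\[
|\E\Phi-\E'\Phi|\le\sum_k\operatorname{osc}_k(\Phi)\sum_{n\ge0}(\mathsf C^nb)_k ,
\]
where $\operatorname{osc}_k(\Phi)$ is the largest change of $\Phi$ under a change of coordinate $k$.

Fix $j\in\{2,4\}$, a site $i$, and $z\in S$. Let $\Pp^{\omega_i}$ be the law of $\omega_{-i}$,
given $\omega_i$ and given $W_{j,k}=z_k$ for all $k\ne i$. Changing $\omega_l$ tilts the
conditional law of $\omega_k$ by a function whose logarithm has oscillation at most $C\mathsf D_{kl}$.
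If $n_k(z)=0$, that law gives mass at least $1-C\bar\kappa_k$ to a single path, by \eqref{active}. In
either case the change in total variation is at most
\[
C_1v_k\mathsf D_{kl},\qquad v_k=\tfrac12\big(n_k(z)+\bar\kappa_k\big)\le1,
\]
where we take $C_1\ge1$. This includes the case $l=i$. Define
\[
G=\sum_{n\ge1}(C_1\mathsf D)^n,\qquad s_i(z)=\sum_{k\ne i}G_{ik}n_k(z).
\]
By \eqref{balance}, the series converges for small $c_0$. The matrix $G$ is symmetric, and
\begin{equation}\label{G}
G_{ik}\ge\mathsf D_{ik},\qquad\sum_kG_{ik}\bar\kappa_k\le C\beta,\qquad s_i\le Cc_0 .
\end{equation}
For any two paths $\omega_i,\omega_i'$, the comparison theorem now gives
\begin{equation}\label{dob}
|\E^{\omega_i}\Phi-\E^{\omega_i'}\Phi|\le\sum_{k\ne i}\operatorname{osc}_k(\Phi)v_kG_{ki}
\le C\big(\beta+s_i(z)\big)\max_k\operatorname{osc}_k(\Phi).
\end{equation}

\subsection{A gradient formula}

Let $j'$ be the other element of $\{2,4\}$, and let $H(z)=\E[F(W_{j'})\mid W_j=z]$.
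Write $\bar\E$ for $\E^{\omega_i}$ at the constant path $\omega_i=(y_i,y_i,y_i,y_i)$.
Neither $\bar\E$ nor $s_i(z)$ depends on $z_i$. Conditioning on $\omega_i$ and using \eqref{dob}, we get
\[
H(z)=\bar\E F(W_{j'}^{i,-})+\Pp(W_{j',i}=1\mid W_j=z)\,\bar\E\,\partial_iF(W_{j'})
+O\big(\beta+s_i(z)\big)\Lip F .
\]
Now average \eqref{density} over $\omega_{-i}$, using \eqref{active} and \eqref{G}. The probability
in the last display differs from $\Pp_i^0(W_{j',i}=1\mid W_{j,i}=z_i)$ by $O(\beta+s_i(z))$.
Taking the difference in $z_i$ yields
\begin{equation}\label{gradformula}
|\partial_iH(z)|\le\lambda_i^{(j)}\,\bar\E|\partial_iF(W_{j'})|+C\big(\beta+s_i(z)\big)\Lip F,
\end{equation}
with $\lambda_i^{(2)}=\lambda_i$ and $\lambda_i^{(4)}=\lambda_i'$. The bounds
\eqref{active} and \eqref{decay} are uniform in $\omega_{-k}$. Hence
\begin{equation}\label{weights}
\bar\E s_i(W_4)\le s_i(z)+C\beta\quad(j=2),\qquad
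\bar\E s_i(W_2)\le\tfrac23s_i(z)+C\beta\quad(j=4).
\end{equation}

\subsection{Contraction in a weighted seminorm}

The error $s_i$ in \eqref{gradformula} may be much larger than $\kappa$. We absorb it with
the factor $2/3$ in \eqref{weights}. For a constant $\Lambda\ge1$, put
\[
[F]=\max_{i,z}\frac{|\partial_iF(z)|}{1+\Lambda s_i(z)} .
\]
Assume for now that $\Lambda s_i\le1$ and $\Lambda\beta\le1$. Let $[F]\le1$, so that $\Lip F\le2$.
Set
\[
H=\E[F(W_2)\mid W_4=\cdot\,],\qquad\mathsf RF=\E[H(W_4)\mid W_2=\cdot\,].
\]
By \eqref{gradformula} and \eqref{weights} with $j=4$,
\[
|\partial_iH|\le\lambda_i'\big(1+\tfrac23\Lambda s_i\big)+C(\Lambda\beta+s_i).
\]
In particular $\Lip H\le C$. The same two inequalities with $j=2$ then give
\[
|\partial_i\mathsf RF|\le\lambda_i\lambda_i'\big(1+\tfrac23\Lambda s_i\big)+C_2(\Lambda\beta+s_i),
\]
where $C_2\ge1$ does not depend on $\Lambda$. Choose $\Lambda=24C_2$. Then take $c_0$ so small that
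the two assumptions on $\Lambda$ hold and $C_2\Lambda c_0\le1/8$. By \eqref{onesite},
\[
|\partial_i\mathsf RF|\le\frac12-\frac\kappa8+\frac38\Lambda s_i
\le\Big(\frac12-\frac\kappa8\Big)(1+\Lambda s_i).
\]

The operator $\mathsf R$ is self-adjoint for the law of $W_2$, and $[\,\cdot\,]$ vanishes only on
constants. So the eigenvalues of $\mathsf R$ on centered functions are at most
$\frac12-\frac\kappa8$. Equivalently,
\[
\Var\E[F(W_2)\mid W_4]\le\Big(\frac12-\frac\kappa8\Big)\Var F(W_2)\qquad\text{for all }F.
\]
Conditioning on $W_4$ in \eqref{gamma2}, we conclude that
\[
\Gamma_2(F)(y)\ge\E\Var\big(F(W_2)\mid W_4\big)-\tfrac12\Var F(W_2)
\ge\frac\kappa8\Var F(W_2)=\frac\kappa4\Gamma^\circ(F)(y).
\]
This proves Theorem~\ref{thm:bochner}.

\section{Bridges Without Curvature Bounds}\label{app:loss}

We prove Theorem~\ref{thm:loss}. The construction has three parameters: a strength $\vartheta\ge0$, a
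truncation level $R$, and the even dimension $d$. We let $d\to\infty$ first, then
$R\to\infty$, and finally let $\vartheta$ increase to a critical value.

\subsection{A product bridge}

Choose $\eta\in(\kappa,2\kappa)$ such that $\lambda=1-\eta$ and $\alpha=\eta/2$ satisfy
\begin{equation}\label{cross}
\frac{(1+\lambda)^2-\alpha^2}{(1-\lambda)^2-\alpha^2}=\frac{(2-\kappa)^2}{\kappa^2}.
\end{equation}
This is possible because the left side is larger than the right at $\eta=\kappa$ and smaller
at $\eta=2\kappa$. Note that $\eta<1/100$.

Let $b=\alpha/(1+\lambda)$. Consider spins $X,Y$ with $\E X=-b$ and
$\E[Y|X]=\alpha+\lambda X$. Then $\E Y=b$, the two variances are equal, and so
$\E[X|Y]=-\alpha+\lambda Y$. By \eqref{cross}, the kernel from $X$ to $Y$ has the same cross ratio
as $K_i$, and is therefore a tilt of $K_i$. Taking $d$ independent copies gives a product law $\mu$
and a potential $g^0$ with $\|g^0\|=0$. Write $\E_0$ for expectation under
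$\pi_{g^0}$, and $\nu_0$ for the product law $m_{g^0}$. For $u\in\mathbb R^S$,
\begin{equation}\label{calT}
\log\frac{m_{g^0+u}}{\nu_0}=u-\mathcal Tu,\qquad
\mathcal Tu(y)=-\log\E_0\Big[\frac1{\E_0[e^{u(Y)}|X]}\Bigm|Y=y\Big].
\end{equation}
The map $\mathcal T$ fixes $0$, and its derivative at $u$ is the Markov kernel $P_{g^0+u}$. Entrywise,
$P_{g^0+u}\le e^{4\|u\|_\infty}P_{g^0}$.

\subsection{The target law}

Define the magnetization and the staggered magnetization by
\[
a(y)=\frac1d\sum_iy_i,\qquad
\xi(y)=\frac1{\sqrt d}\Big(\sum_{i\le d/2}y_i-\sum_{i>d/2}y_i\Big).
\]
Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\frac14]$ and equals $1$ on
$[\frac12,\infty)$. Put
\[
q_R(\xi)=\tfrac R2\big(1-e^{-\xi^2/R}\big),\qquad w=-\vartheta\,\chi(a)\,q_R(\xi).
\]
We have $|q_R''|\le1$, and $q_R(\xi)\uparrow\xi^2/2$ as $R\to\infty$. One flip changes $a$ by $\pm2/d$ and
$\xi$ by $\pm2/\sqrt d$. Therefore $\|w\|\le4\vartheta+O(d^{-1/2})$. Here and below, constants may
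depend on all parameters except $d$.

Let $u^0=0$ and $u^{n+1}=\mathcal Tu^n+w$, so that $\|u^n\|_\infty\le n\vartheta R/2$.
We claim that this sequence becomes stationary, up to an exponentially small error, after a number
of steps independent of $d$. The measure $P_{g^0}(y,\cdot)$ is a product law with mean magnetization
$\Theta(a(y))$, where
\[
\Theta(a)=b+\lambda^2(a-b).
\]
Let $\varepsilon=(1-\lambda^2)/16$. Since $b<1/8$, we have $\Theta(a)\le a-2\varepsilon$ for $a\ge1/4$. Put
\[
e_n=\max\{|u^{n+1}(y)-u^n(y)|:a(y)\le\tfrac14+n\varepsilon\}.
\]
Then $e_0=0$, and $u^{n+1}-u^n=\mathcal Tu^n-\mathcal Tu^{n-1}$ for $n\ge1$. Hoeffding's inequality and the
bound on the derivative of $\mathcal T$ give $e_n\le e_{n-1}+O(e^{-cd})$ for some $c>0$.
With $N=\lceil1/\varepsilon\rceil$ it follows that
$\|u^{N+1}-u^N\|_\infty=O(e^{-cd})$.

We set $u=u^N$ and \emph{define} $\nu=m_{g^0+u}$. Then $g^\star=g^0+u$ exactly. By \eqref{calT},
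$\log(\nu/\nu_0)=w+u^N-u^{N+1}$. Hence
\begin{equation}\label{nunorm}
\|\log\nu\|\le4\vartheta+o(1)\qquad(d\to\infty).
\end{equation}

\subsection{The limit of large dimension}

For a bounded, uniformly continuous $\Phi$ on $[-1,1]\times\mathbb R$, define
\[
\mathcal G_\pm\Phi(a,\xi)=\E\,\Phi\big(\lambda a\pm\alpha,\ \lambda\xi+\sigma_\pm(a)Z\big),\qquad
\sigma_\pm^2(a)=1-\alpha^2-\lambda^2\mp2\alpha\lambda a ,
\]
where $Z$ is a standard Gaussian. The variances are at least $1-(\alpha+\lambda)^2>0$, and
$\mathcal G_\pm$ preserves this class of functions.

Under the forward product kernel from $x$, the variable $\xi$ has mean $\lambda\xi(x)$ and variance
$\sigma_+^2(a(x))$. The variable $a$ has mean $\lambda a(x)+\alpha$ and variance at most $1/d$.
The Berry--Esseen theorem therefore gives
\[
\E_0[\Phi(a(Y),\xi(Y))\mid X=x]=\mathcal G_+\Phi(a(x),\xi(x))+o(1),
\]
uniformly in $x$. The backward kernel satisfies the same statement with $\mathcal G_-$.

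Apply this at each of the first $N+1$ steps of the recursion for $u^n$. We obtain $u=v(a,\xi)+o(1)$
uniformly on $S$, where $v$ is bounded and uniformly continuous, vanishes for $a\le1/4$, and solves
\begin{equation}\label{vlimit}
v=-\log\mathcal G_-\big(1/\mathcal G_+e^v\big)-\vartheta\chi q_R .
\end{equation}
The right side at $a$ involves only $v(\Theta(a),\cdot)$. Likewise, by \eqref{factor},
\begin{equation}\label{Plimit}
P_{g^\star}[\Phi(a,\xi)]=(\bar P\Phi)(a,\xi)+o(1),\qquad
\bar P\Phi=\frac{\mathcal G_-\big[\mathcal G_+(e^v\Phi)/(\mathcal G_+e^v)^2\big]}
{\mathcal G_-\big[1/\mathcal G_+e^v\big]},
\end{equation}
uniformly on $S$. The kernel $\bar P$ also preserves our class of functions.

\subsection{The Riccati recursion and its blow-up}

Let $a_0=1$ and $a_{n+1}=\Theta(a_n)$. This sequence decreases strictly to $b$. Write
\[
\sigma_{-,n}=\sigma_-(a_n),\qquad\sigma_{+,n}=\sigma_+(\lambda a_n-\alpha),\qquad
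c_n=\lambda^2\sigma_{-,n}^2-\sigma_{+,n}^2 .
\]
Set $r_n=0$ when $a_n\le1/4$. Going downward in $n$, define
\begin{equation}\label{riccati}
\Delta_n=1-c_nr_{n+1},\qquad r_n=\vartheta\chi(a_n)+\frac{\lambda^4r_{n+1}}{\Delta_n}.
\end{equation}
Call $\vartheta$ \emph{admissible} if all $\Delta_n$ are positive. In that case all $r_n$ are nonnegative.

For admissible $\vartheta$, we claim that $v(a_n,\xi)$ decreases to $-r_n\xi^2/2+\mathrm{const}$ as $R\to\infty$.
If $1+\sigma^2r>0$, tilting $\mathcal N(\lambda\xi,\sigma^2)$ by
$e^{-rz^2/2}$ produces
\[
\mathcal N\Big(\frac{\lambda\xi}{1+\sigma^2r},\frac{\sigma^2}{1+\sigma^2r}\Big),
\quad\text{with log-normalizer}\quad-\frac{\lambda^2r}{1+\sigma^2r}\frac{\xi^2}2+\mathrm{const}.
\]
Apply this first with $(\sigma_{+,n},r_{n+1})$, and then with $(\sigma_{-,n},-s)$, where
\[
s=\frac{\lambda^2r_{n+1}}{1+\sigma_{+,n}^2r_{n+1}},\qquad
1-\sigma_{-,n}^2s=\frac{\Delta_n}{1+\sigma_{+,n}^2r_{n+1}}>0 .
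\]
This turns \eqref{vlimit} into \eqref{riccati}. The claim follows by downward induction, using
dominated convergence for $\mathcal G_+$ and monotone convergence for $\mathcal G_-$. The transition
densities converge pointwise as well. By Scheff\'e's lemma, the kernel $\bar P$ from $(a_n,\xi)$ converges in
total variation to
\begin{equation}\label{gauss}
\delta_{a_{n+1}}\otimes\mathcal N\Big(\frac{\lambda^2}{\Delta_n}\xi,\ \Sigma_n\Big),\qquad
\Sigma_n=\frac{\sigma_{+,n}^2+\lambda^2\sigma_{-,n}^2/\Delta_n}{1+\sigma_{+,n}^2r_{n+1}} .
\end{equation}

\begin{lemma}
The value $\vartheta=800\eta$ is not admissible.
\end{lemma}

\begin{proof}
Let $n_1=\lfloor1/(8\eta)\rfloor$. Then $n_1\ge1/(10\eta)$ and $\lambda^{4n_1}\ge1/2$. For $n\le2n_1$ we have
$a_n\ge\lambda^{2n}\ge1/2$. For these $n$, therefore, $\chi(a_n)=1$ and
\[
c_n=\eta\lambda^2(1+\lambda)a_n-(1-\lambda^2)(1-\alpha^2-\lambda^2)-\tfrac12\lambda\eta^2
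\ge0.97\eta-5\eta^2\ge\eta/2 .
\]
Suppose that $\vartheta$ is admissible. Then $r_n\ge\vartheta+\lambda^4r_{n+1}$ for $n\le2n_1$, so
$r_{n_1}\ge n_1\vartheta/2\ge40$. For $n<n_1$, \eqref{riccati} gives
$\lambda^4/r_n\le1/r_{n+1}-\eta/2$. Multiply this by $\lambda^{4(n_1-n-1)}\ge1/2$ and sum over $n<n_1$:
\[
0<\frac{\lambda^{4n_1}}{r_0}\le\frac1{r_{n_1}}-\frac{n_1\eta}4\le\frac1{40}-\frac1{40}=0 .
\]
This is a contradiction.
\end{proof}

The admissible set is open in $[0,\infty)$ and contains $0$. So there is a smallest inadmissible value
$\vartheta_*$, and $0<\vartheta_*\le800\eta<1600\kappa$. Let $n$ be the first index at which the
downward recursion fails for $\vartheta_*$. The quantities with larger index are continuous at
$\vartheta_*$. As $\vartheta\uparrow\vartheta_*$, it follows that
\begin{equation}\label{blowup}
\Delta_n\to0^+,\qquad\Sigma_n\to\infty,\qquad r_n\to\infty,
\end{equation}
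while $\Delta_{n+1}$ and $\Sigma_{n+1}$ have finite positive limits. For every $\vartheta<\vartheta_*$ and
every $R$, \eqref{nunorm} gives $\|\log\nu\|\le6400\kappa$ once $d$ is large.

\subsection{The three conclusions}

Choose $y^0\in S$ with $\xi(y^0)=0$ and $a(y^0)\to a_n$. Since $a_n>0$, its second half contains two
disjoint sets of $\lceil\sqrt d/2\rceil$ positive spins. Flipping one set gives $y^1$, and flipping both
gives $y^2$. Then $(a,\xi)(y^k)\to(a_n,k)$ for $k=0,1,2$.

\emph{Ollivier curvature.} Let $F=\max(-B,\min(\xi,B))$, so that $\Lip F\le2/\sqrt d$. The points
$y^0$ and $y^1$ are at distance $\lceil\sqrt d/2\rceil$. Thus
\[
1-\Ric(g^\star)\ge(1-o(1))\,|P_{g^\star}F(y^1)-P_{g^\star}F(y^0)| .
\]
By \eqref{Plimit} and \eqref{gauss}, the right side tends to $\lambda^2/\Delta_n$ as $d$, $R$ and $B$
tend to infinity in this order.

\emph{Interaction of the potential.} The function $u$ is invariant under permutations of the second
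half of the sites. Let $\delta$ be the common value of $\delta_{ik}(u)$ for distinct sites in that half. The
number $u(y^2)-2u(y^1)+u(y^0)$ is a sum of $\lceil\sqrt d/2\rceil^2$ mixed second differences, and it
tends to $-r_n$ as $d$ and then $R$ tend to infinity. Since $\|g^\star\|\ge(d/2-1)\delta$, the lower limit of
$\|g^\star\|$ is at least $2r_n$.

\emph{Bochner constant.} Put $\ell=\lambda^2/\Delta_{n+1}$. The numbers $a_n,a_{n+1},a_{n+2}$ are distinct,
so there is a bounded, uniformly continuous $\Phi$ with
\[
\Phi(a_n,\xi)=0,\qquad\Phi(a_{n+1},\xi)=\tanh\frac\xi{\sqrt{\Sigma_n}},\qquad
\Phi(a_{n+2},\xi)=2\tanh\frac\xi{\ell\sqrt{\Sigma_n}} .
\]
Let $F=\Phi(a,\xi)$, and apply \eqref{Plimit} and \eqref{gauss} to both steps in \eqref{gamma2}.
As $d$ and then $R$ tend to infinity,
\[
\frac{\Gamma_2(F)(y^0)}{\Gamma^\circ(F)(y^0)}\longrightarrow
-1+\frac{2\,\E\big[(\tanh(Z+\zeta Z')-\tanh Z)^2\big]}{\E\tanh^2Z},\qquad
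\zeta^2=\frac{\Sigma_{n+1}}{\ell^2\Sigma_n},
\]
where $Z,Z'$ are independent standard Gaussians. The limit is at most $-1+2\zeta^2/\E\tanh^2Z$.

By \eqref{blowup}, we have $\lambda^2/\Delta_n\to\infty$, $r_n\to\infty$ and $\zeta\to0$ as
$\vartheta\uparrow\vartheta_*$. Given $M$, choose $\vartheta$ close to $\vartheta_*$, then $B$ and $R$
large. All three inequalities of Theorem~\ref{thm:loss} then hold for every sufficiently large even $d$.

\end{document}
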